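\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{Inverse Problem for Super-linearization with Two Observables
and a Sharp Lower Bound for Polynomial Systems without Affine Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
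A super-linearization turns a nonlinear system into a linear one by adjoining
$m$ functions of the state, called observables. Yin and Chen recently asked
which polynomial observables are compatible with a prescribed linear system.
In their solution for $m=1$, the nonlinearity is always driven by an autonomous
linear subsystem. We determine how far this structure extends. For $m=2$ and an
arbitrary lifted matrix, we prove that the nonlinear parts of the two observables
are proportional on every translate of the controllable subspace. This gives
necessary and sufficient conditions for compatibility. It also implies that a
polynomial system with no autonomous affine subsystem needs at least three
observables. The bound is attained in every dimension $n\geq 2$.
\end{abstract}

\section{Introduction}

A super-linearization~\cite{visible,minimum} represents the trajectories of a
nonlinear system on $\R^n$ as projections of the trajectories of a linear system
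on $\R^{n+m}$. Most work on the subject starts from the nonlinear system.
Yin and Chen~\cite{YC} reversed the question: they fix the linear system and ask
for all polynomial observables compatible with it. They solved this problem for
$m=1$ and a diagonalizable state block, and left several observables for
future work.

Their solution has a clear dynamical meaning. Some linear functions of the state
evolve linearly on their own, and the nonlinear terms depend only on those
functions. In this paper, we ask how many observables it takes to have no such
subsystem. For polynomial systems the answer is three, in every dimension
$n\geq2$. The main work is the lower bound, which comes from a structure theorem
for the inverse problem with $m=2$.

\subsection{Problem Formulation}

We follow the conventions of~\cite{YC}. Let $f$ be a polynomial vector field on
$\R^n$, with flow $e^{tf}$. For a map $p:\R^n\to\R^m$, let $\hat p(x):=(x,p(x))$.
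Let $\Pi$ and $\bar\Pi$ be the projections of $\R^{n+m}$ onto the first $n$ and
the last $m$ coordinates.

A pair $(M,p)$ is a {\bf super-linearization} of $f$ if
$\Pi e^{tM}\hat p(x)=e^{tf}x$ for all $x$ and all $t\geq0$ at which the flow is
defined. It is {\bf strong} if also $\bar\Pi e^{tM}\hat p(x)=p(e^{tf}x)$. Write
$$
M=\begin{bmatrix}A&b\\ c^\top&d\end{bmatrix},
\qquad A\in\R^{n\times n},\quad d\in\R^{m\times m}.
$$
For polynomial $p$, the pair $(M,p)$ is a strong super-linearization of $f$
exactly when $f(x)=Ax+bp(x)$ and
\begin{equation}\label{eq:inv}
\frac{\partial p(x)}{\partial x}\bigl(Ax+bp(x)\bigr)=c^\top x+dp(x).
\end{equation}
A solution $p$ of~\eqref{eq:inv} is said to be {\bf compatible} with $M$. We call
$p$ {\bf irredundant} if no nontrivial linear combination of its entries is an
affine function.

\begin{Definition}
A {\bf subsystem} of $f$ is given by a matrix $Q\in\R^{k\times n}$ of rank
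$k\geq1$ and a vector field $\tilde f$ on $\R^k$ such that $Qf(x)=\tilde f(Qx)$
for all $x$. It is {\bf affine} if $\tilde f$ is affine, and {\bf proper} if $k<n$.
\end{Definition}

\begin{Problem}\label{prob:main}
Describe the compatible polynomial maps for $m=2$. Find the least $m$ for which a
polynomial vector field with no affine subsystem can have a super-linearization
with $m$ observables.
\end{Problem}

\subsection{Motivating Examples}

For $m=1$, a compatible polynomial is affine along the controllable subspace of
$(A,b)$, and its affine part is again compatible~\cite[Lemmas~3 and~4]{YC}. Both
properties fail for $m=2$.

\begin{Example}[Nonlinearity along controllable directions]\label{ex:one}
Let $x=(w,y)\in\R^2\times\R^2$. Take $b=[I_2;0]$ and let $A$, $c$, $d$ be zero, so
that $\dot w=p$ and $\dot y=0$. For every $k\geq2$, the map
$$
p(x)=(y_2w_1-y_1w_2)^k\begin{bmatrix}y_1\\ y_2\end{bmatrix}
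$$
is compatible, because $y_2w_1-y_1w_2$ is constant along trajectories. It is
irredundant, and both entries are nonlinear in the controllable variable $w$.
For each fixed $y$, however, the two entries are proportional.
\end{Example}

\begin{Example}[No affine solution]\label{ex:two}
Let $n=1$, $A=0$, $b=[1,\,0]$, $c=[0,\,1]$ and $d=0$. Then~\eqref{eq:inv} reads
$p_1'p_1=0$ and $p_2'p_1=x$. The map $p=(1,x^2/2)$ is compatible, but no affine
map is.
\end{Example}

We will show that the proportionality in Example~\ref{ex:one} is forced when
$m=2$. The next example shows that it is not forced when $m=3$.

\begin{Example}[Three observables]\label{ex:three}
Let $n=2$, $A=0$, $c=0$, and
$$
b=\begin{bmatrix}-1&0&0\\0&-2&2\end{bmatrix},\qquad d=-\diag(1,1,2).
$$
Given a nonconstant polynomial $\varphi$, use the coordinates $u:=x_2+x_1^2$ and
$v:=x_1+\varphi(u)$, and consider the system $\dot u=0$, $\dot v=-v$. With
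$p:=(v,\,v\varphi(u),\,v^2)$, we have $\dot x=bp$ and $\dot p=dp$. The functions
$1,x_1,x_2,p_1,p_2,p_3$ have the same span as the six independent functions
$1,\varphi(u),u-\varphi(u)^2,v,v\varphi(u),v^2$. Thus one fixed matrix $M$, with
$(A,b)$ controllable, has irredundant compatible maps of arbitrarily large degree.
\end{Example}

\subsection{Literature Review}

The closest work is~\cite{YC}. Before it, Belabbas~\cite{canonical} found an
autonomous linear subsystem in every polynomial system that has an equilibrium
at the origin and a balanced super-linearization with one visible observable.
In both papers the nonlinearity enters the dynamics through one scalar function,
and the proofs compare terms of top degree. We use the same comparison in
Lemma~\ref{lem:match}, but it applies only after the two observables have been
shown to share one nonlinearity. We allow both observables to be visible, and we
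assume nothing about degrees, equilibria or diagonalizability.

For a given system, the least number of visible observables and the least total
number of observables are studied in~\cite{visible} and~\cite{minimum},
respectively. Monomial observables are treated in~\cite{monomial}, and a
sufficient condition for super-linearizability is given in~\cite{sufficient}.
Planar polynomial flows were classified in~\cite{BM}, and the link between
polynomial flows and finite-dimensional spaces of Lie derivatives appears
in~\cite{CZ}.

Our examples with $m=3$ are linear systems written in polynomial coordinates, a
construction studied by Harshana and Belabbas~\cite{HB}. Their planar
system~\cite[Eq.~(8)]{HB}, introduced for another purpose, already admits three
observables and has no affine subsystem. What we add is the matching lower bound,
together with stable examples in all dimensions $n\geq2$ that have no proper
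subsystem of any kind.

Our method also applies to the dependence problem for nilpotent
Jacobians~\cite[Section~7.1]{vdE}; see~\cite{CvdE,WY} for classification results
on such maps. Corollary~\ref{cor:dep} answers it affirmatively, in every
dimension, for maps with at most two nonlinear components.

\medskip
\noindent\textbf{Notations.}
We write $D\phi$ for the Jacobian of $\phi$; it is a row if $\phi$ is scalar. For
a vector or vector field $\xi$, we let $\partial_\xi\phi:=D\phi\,\xi$, and apply
$\partial_\xi$ entrywise to matrices. For $a=(a_1,a_2)^\top$, we let
$a^\perp:=(-a_2,a_1)$, so that $a^\perp a'=\det[a,a']$. A \emph{form} is a
homogeneous polynomial in two variables. We evaluate forms at points of the
complex projective line $\PP^1$ by fixing a representative of each point. Real
polynomials are extended to complex arguments without change of notation.

\section{Main Results}

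Let $m=2$, let $r$ be the rank of the controllability matrix of $(A,b)$, and let
$q:=n-r$. By the controllability decomposition~\cite{Chen}, we may choose linear
coordinates $x=(w,y)\in\R^r\times\R^q$ in which
$$
A=\begin{bmatrix}A_1&A_2\\0&\Lambda\end{bmatrix},\qquad
b=\begin{bmatrix}b_1\\0\end{bmatrix},
$$
with $(A_1,b_1)$ controllable. Every polynomial map $p:\R^n\to\R^2$ can be written
uniquely as
\begin{equation}\label{eq:split}
p(x)=p_0(x)+H(x),\qquad p_0(x):=e(y)+L(y)w,
\end{equation}
where every term of $H$ has degree at least two in $w$. Let $\Lie_0$ be the Lie
derivative along $Ax+bp_0(x)$, and let
$$
R:=\Lie_0p_0-c^\top x-dp_0
$$
be the residual of $p_0$ in~\eqref{eq:inv}. The operator $\Lie_0$ does not raise
the degree in $w$, so $R$ is affine in $w$. Finally, for $a\in\R[y]^2$, define
vectors $\beta_k\in\R[y]^r$ by
$$
\beta_0:=b_1a,\qquad \beta_{k+1}:=(A_1+b_1L)\beta_k-\Lie_0\beta_k .
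$$
Up to sign, these are the controllability vectors~\cite{SM} of the time-varying
single-input pair $(A_1+b_1L(y),\,b_1a(y))$ along $\dot y=\Lambda y$.

\begin{Theorem}\label{thm:main}
Let $M\in\R^{(n+2)\times(n+2)}$ be arbitrary, and let $p:\R^n\to\R^2$ be a
polynomial map written as in~\eqref{eq:split}. Then $p$ is compatible with $M$ if
and only if one of the following holds:
\begin{enumerate}
\item $H=0$ and $R=0$.
\item $H(x)=a(y)h(x)$, where $a\in\R[y]^2$ has coprime entries and $h$ is a nonzero
scalar polynomial, and there exist a real number $\alpha$ and a polynomial $g$,
affine in $w$, such that
\begin{align}
R&=-ga, & \Lie_0a&=(d-Lb_1-\alpha I_2)a, \label{eq:coef}\\
\Lie_0h&=\alpha h+g, &
\frac{\partial h}{\partial w}\beta_k&=0\quad\text{for all }k\geq0. \label{eq:h}
\end{align}
\end{enumerate}
\end{Theorem}

The second theorem answers the remaining part of Problem~\ref{prob:main}.

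\begin{Theorem}\label{thm:bound}
The following two items hold:
\begin{enumerate}
\item If a polynomial vector field has a super-linearization with $m\leq2$, then
it has an affine subsystem. The super-linearization need not be strong, and its
observables need not be polynomial. In particular, if $m\leq2$ and $M$ has an
irredundant compatible polynomial map, then $(A,b)$ is not controllable.
\item For every $n\geq2$, there is a polynomial vector field on $\R^n$ of degree
at most four that has no affine subsystem and no proper subsystem, and has a
strong super-linearization $(M,p)$ with $m=3$. Moreover, $p$ is polynomial and
irredundant, $(A,b)$ is controllable, and $A$ and $M$ are diagonalizable with
negative integer eigenvalues.
\end{enumerate}
\end{Theorem}

Two remarks relate Theorem~\ref{thm:main} to the case of one observable.

\begin{Remark}
Suppose that $(A,b)$ is controllable and $p(0)=0$. Then $L$ and $a$ are constant,
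and $\Lie_0$ preserves homogeneous components, so $g=0$. The nonlinear compatible
maps vanishing at the origin are therefore exactly the maps $p=Lx+ah$, with
$a\neq0$ and $h\neq0$ free of affine terms, such that
$$
L(A+bL)=c^\top+dL,\qquad (d-Lb)a=\alpha a,
$$
$$
Dh\,ba=0,\qquad Dh\,(A+bL)x=\alpha h .
$$
The last line is the one-observable problem for the pair $(A+bL,\,ba)$. When
$A+bL$ is diagonalizable, its solutions are listed in~\cite[Theorem~1]{YC}.
\end{Remark}

\begin{Remark}\label{rem:scope}
In general, comparing coefficients of $w$ turns~\eqref{eq:coef} into a system of
Riccati type in the variable $y$ alone. Once a solution is fixed,
\eqref{eq:h} is a linear system for $h$. We do not solve~\eqref{eq:coef} in closed
form. Example~\ref{ex:one} shows that $a$ cannot always be taken constant. In
Example~\ref{ex:two}, we have $a=(0,1)^\top$, $h=x^2/2$ and $g=x$, so $g$ cannot be
omitted.
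\end{Remark}

We close the section with the smallest member of the family in
Theorem~\ref{thm:bound}.

\begin{Example}
Let $n=2$ and $u_i:=x_i-(x_2-x_1)^2$ for $i=1,2$. The map
$p=(u_1^2,\,u_1u_2,\,u_2^2)$ is compatible with
$$
M=\left[\begin{array}{rr|rrr}
-1&0&-1&4&-3\\ 0&-2&0&2&-2\\ \hline
0&0&-2&0&0\\ 0&0&0&-3&0\\ 0&0&0&0&-4
\end{array}\right].
$$
No nonzero linear function of $x$ obeys an autonomous scalar equation, and the
system has no super-linearization with fewer than three observables.
\end{Example}

\section{Proof of Theorem~\ref{thm:main}}

Given $p$, let $F(z):=\bar\Pi z-p(\Pi z)$ for $z\in\C^{n+2}$, and let
$J:=\bar\Pi^\top$. The zero set of $F$ is the complex graph of $p$. The Jacobian
$DF=[-Dp,\ I_2]$ depends only on $x=\Pi z$.

\begin{Lemma}\label{lem:flow}
Let $p$ be compatible with $M$. For $x\in\C^n$ and $t\in\R$, let
$z(t):=e^{tM}\hat p(x)$ and $G(t,x):=DF(z(t))e^{tM}J$. Then $F(z(t))=0$ and
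\begin{equation}\label{eq:G}
\dot G=\bigl(d-Dp(\Pi z(t))\,b\bigr)G,\qquad G(0,x)=I_2 .
\end{equation}
Moreover, $\det\bigl(DF(z)e^{tM}J\bigr)$ does not depend on $z\in\C^{n+2}$.
\end{Lemma}

\begin{proof}
Equation~\eqref{eq:inv} gives $DF(z)Mz=(d-Dp\,b)F(z)$. Hence $F(z(t))$ solves a
linear equation with zero initial value, and $e^{tM}$ maps the graph onto itself.
Differentiating the same identity at a point of the graph gives
$$
\partial_{Mz}(DF)+DF\,M=(d-Dp\,b)DF,
$$
which yields~\eqref{eq:G}. In particular, $G$ is invertible. For fixed $t$, the
polynomial $\det(DF(z)e^{tM}J)$ thus has no zero on the graph. Since it depends
only on $\Pi z$, it has no complex zero at all, so it is constant.
\end{proof}

\begin{Lemma}\label{lem:match}
Suppose that $H=a(y)h(x)$, where $a\in\R[y]^2$ has coprime entries and $h\neq0$.
Then $p$ is compatible if and only if~\eqref{eq:coef} and~\eqref{eq:h} hold for
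some $\alpha\in\R$ and some polynomial $g$ affine in $w$.
\end{Lemma}

The proof of Lemma~\ref{lem:match} is in Appendix~\ref{app:match}. The main task
is to show that $H$ factors in this way. We do so in two steps.
\begin{enumerate}
\item Proposition~\ref{prop:rigid} shows that a polynomial graph of codimension two
lies in a hyperplane if it is everywhere transverse to a rational family of planes
that spans the ambient space.
\item Proposition~\ref{prop:factor} builds such a family from the planes
$\col(e^{tM}J)$, and applies the first step for each fixed $y$.
\end{enumerate}

\subsection{Step 1: Rigidity in codimension two}

In this subsection, $F$ denotes a general polynomial map.

\begin{proposition}\label{prop:rigid}
Let $F:\C^N\to\C^2$ be polynomial. Let $E(s)$ be an $N\times2$ matrix of rational
functions of $s$, regular at a point $s_*$, and let $E_*:=E(s_*)$. Assume that
\begin{itemize}
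\item[\rm(H1)] $DF(z)E_*=I_2$ for all $z$;
\item[\rm(H2)] $\det\bigl(DF(z)E(s)\bigr)$ does not depend on $z$;
\item[\rm(H3)] no nonzero constant row $\theta$ satisfies $\theta E(s)\equiv0$.
\end{itemize}
Then $\ell F$ is affine for some nonzero row $\ell\in\C^{1\times2}$.
\end{proposition}

We begin with two normalizations. The constant vectors $v$ with $DF\,v\equiv0$ form
a subspace. The map $F$ descends to the quotient by this subspace, and (H1)--(H3)
hold for the image of $E$. We may therefore assume that
\begin{itemize}
\item[(H4)] no nonzero constant vector $v$ satisfies $DF\,v\equiv0$.
\end{itemize}
If now $N=2$, then $F$ is affine by (H1). So let $N\geq3$.

Next, the column space of $E(s)$ extends to a rank-two subbundle of the trivial
bundle over $\PP^1$, and every vector bundle over $\PP^1$ is a sum of line
bundles~\cite{Gro}. Equivalently, the column space has a minimal polynomial
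basis~\cite{Forney}. After multiplying $E$ on the right by an invertible rational
matrix and homogenizing, we may thus assume that $E=[u,v]$ has rank two at every
point of $\PP^1$, where $u$ and $v$ are vectors of forms of degrees $k_1$ and $k_2$.
We keep the matrix $E_*$, and still have $\col E(s_*)=\col E_*$. By (H1) and (H2),
$$
\Delta:=\det(DF\,E)
$$
is a form of degree $k_1+k_2$ with complex coefficients, and $\Delta(s_*)\neq0$.
Its degree is positive, since a constant $E$ would violate (H3).

Let $\K:=\C(z_1,\ldots,z_N)$, and let $\mathcal N$ be the row space of $DF$ over
$\K$, which has dimension two. By (H3), the map $\theta\mapsto\theta E$ is injective
on $\K^{1\times N}$.

Let $\sigma\in\PP^1$ be a root of $\Delta$. The polynomial vector
$\omega_\sigma:=DF\,v(\sigma)$ is nonzero by (H4). Since $DF\,E(\sigma)$ is singular,
there is a unique $\mu_\sigma\in\K$ such that
\begin{equation}\label{eq:xi}
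DF\,\xi_\sigma=0,\qquad\text{where }\xi_\sigma:=u(\sigma)+\mu_\sigma v(\sigma).
\end{equation}
By (H4), $\mu_\sigma$ is not constant. Define
$$
\nu_\sigma:=\omega_\sigma^\perp DF\in\mathcal N,\qquad
\nu_\sigma E=\delta_\sigma\rho_\sigma,
$$
where $\delta_\sigma$ is the greatest common divisor of the two entries of
$\nu_\sigma E$, regarded as forms over $\K$. The row $\rho_\sigma$ has coprime
entries, so it vanishes nowhere on $\PP^1$. Since $\nu_\sigma$ is part of a basis of
$\mathcal N$, the form $\delta_\sigma$ divides $\Delta$. We may therefore choose it
with complex coefficients, and we have $\delta_\sigma(s_*)\neq0$.

Because $DF\,E(\sigma)=\omega_\sigma\,(-\mu_\sigma,1)$, the elements of $\mathcal N$
that annihilate $E(\sigma)$ are exactly the multiples of $\nu_\sigma$. Hence, for
roots $\sigma$ and $\tau$ of $\Delta$,
\begin{equation}\label{eq:block}
\delta_\sigma(\tau)=0\iff\omega_\sigma^\perp\omega_\tau=0
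\iff\K\nu_\sigma=\K\nu_\tau .
\end{equation}
In that case, $\delta_\sigma$ and $\delta_\tau$ agree up to a scalar. Our goal is to
show that $\delta_\sigma$ is all of $\Delta$. The next two lemmas describe the
derivatives of the slopes $\mu_\sigma$.

\begin{Lemma}\label{lem:slope}
For every root $\sigma$ of $\Delta$, the following hold:
\begin{enumerate}
\item $\partial_{\xi_\sigma}(DF)=-\omega_\sigma D\mu_\sigma$.
\item $D\mu_\sigma E=\gamma_\sigma\rho_\sigma$, where $\gamma_\sigma$ is a nonzero form
over $\K$ with $\deg\gamma_\sigma=\deg\delta_\sigma$ and $\gamma_\sigma(s_*)=0$.
\item If $\partial_{\xi_\sigma}\mu_\sigma=0$, then $D\mu_\sigma E(\sigma)=0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We drop the subscript $\sigma$. Item~1 follows by differentiating~\eqref{eq:xi} and
using the symmetry of second derivatives.

For item~2, let $\Gamma_1$ and $\Gamma_2$ be the rows of $DF\,E$, and let $\omega_1$
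and $\omega_2$ be the entries of $\omega$. By item~1,
$\partial_\xi\Gamma_i=-\omega_i\,D\mu\,E$. Therefore
$$
0=\partial_\xi\Delta
=-\det\begin{bmatrix}D\mu\,E\\ \omega_1\Gamma_2-\omega_2\Gamma_1\end{bmatrix}
=-\delta\det\begin{bmatrix}D\mu\,E\\ \rho\end{bmatrix}.
$$
The entries of $\rho$ are coprime, so $D\mu\,E=\gamma\rho$ for a form $\gamma$ of
degree $\deg\delta$. It is nonzero because $D\mu\neq0$. Differentiating (H1) shows
that $DF$, and hence $\mu$, is invariant under translations by $\col E_*$. Thus
$D\mu\,E(s_*)=0$, and so $\gamma(s_*)=0$.

Item~3 is the classical blow-up of gradients in the inviscid Burgers equation. Write
$u,v$ for $u(\sigma),v(\sigma)$, and let $\kappa:=\partial_v\mu$. Item~1 gives
$\partial_\xi\omega=-\kappa\omega$. Applying $\partial_v$ to $\partial_\xi\mu=0$ gives
$\partial_\xi\kappa=-\kappa^2$. By induction on $k$, using $\partial_\xi\mu=0$ for the
second equality,
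$$
(-1)^kk!\,\kappa^k\omega=\partial_\xi^k\omega
=\sum_{i=0}^k\binom ki\mu^i\,\partial_u^{k-i}\partial_v^i\omega .
$$
The right-hand side vanishes for large $k$, since $\omega$ is polynomial. Hence
$\partial_v\mu=\kappa=0$ and $\partial_u\mu=-\mu\kappa=0$.
\end{proof}

\begin{Lemma}\label{lem:divide}
Let $\sigma$ and $\tau$ be roots of $\Delta$, possibly equal, such that
$\rho_\sigma(\tau)(1,\mu_\tau)^\top=0$. Then $\partial_{\xi_\sigma}\mu_\tau=0$.
Moreover, for every $\nu\in\mathcal N\setminus\K\nu_\sigma$, there exists
$\kappa\in\K$ such that $\delta_\sigma$ divides $(D\mu_\tau-\kappa\nu)E$.
\end{Lemma}

\begin{proof}
Divisibility of $\theta E$ by $\delta_\sigma$ is a system of linear equations in the
row $\theta$, with complex coefficients. Hence there is a subspace $V\subseteq\C^N$
such that a row $\theta\in\K^{1\times N}$ vanishes on $V$ if and only if
$\delta_\sigma$ divides $\theta E$. In particular, $\nu_\sigma$ vanishes on $V$. Since
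$\delta_\sigma(\sigma)=0$, the subspace $V$ contains $u(\sigma)$ and $v(\sigma)$. Let
$V_\K$ be its span over $\K$.

Take any $\xi\in V_\K$ with $DF\,\xi=0$. The $i$th column of $\partial_\xi(DF)$ equals
$-DF\,\partial\xi/\partial z_i$, and $\partial\xi/\partial z_i\in V_\K$. It follows
that $\omega_\sigma^\perp\partial_\xi(DF)=0$, and hence
$$
\partial_\xi\nu_\sigma=(\partial_\xi\omega_\sigma^\perp)DF\in\mathcal N .
$$
This row annihilates the constant matrix $E(\sigma)$, because $\nu_\sigma$ does. Thus
$\partial_\xi\nu_\sigma\in\K\nu_\sigma$. As $\delta_\sigma$ and $E$ do not depend on
$z$, we also have $\partial_\xi\rho_\sigma\in\K\rho_\sigma$. By hypothesis,
$-\mu_\tau$ is the ratio of the two entries of the nonzero row $\rho_\sigma(\tau)$.
Therefore $\partial_\xi\mu_\tau=0$.

Taking $\xi=\xi_\sigma$ gives the first assertion. For the second, $\nu_\sigma$ and
$\nu$ span $\mathcal N$, so $DF$ and $\nu$ have the same kernel in $V_\K$. We have
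shown that $D\mu_\tau$ vanishes on this kernel. Hence $D\mu_\tau-\kappa\nu$ vanishes
on $V_\K$ for some $\kappa\in\K$.
\end{proof}

We can now show that $\delta_\sigma$ contains each of its roots with full
multiplicity.

\begin{Lemma}\label{lem:mult}
For every root $\sigma$ of $\Delta$, the forms $\delta_\sigma$ and
$\Delta/\delta_\sigma$ are coprime.
\end{Lemma}

\begin{proof}
Suppose that they have a common root. By~\eqref{eq:block}, we may take it to be
$\sigma$ itself. Choose $\nu\in\mathcal N\setminus\K\nu_\sigma$. The determinant with
rows $\rho_\sigma$ and $\nu E$ is a $\K$-multiple of $\Delta/\delta_\sigma$, so it
vanishes at $\sigma$. The row $\nu E(\sigma)$ is a nonzero multiple of
$(-\mu_\sigma,1)$. Hence $\rho_\sigma(\sigma)(1,\mu_\sigma)^\top=0$.

Lemma~\ref{lem:divide} now shows that $\partial_{\xi_\sigma}\mu_\sigma=0$ and that
$\delta_\sigma$ divides $(D\mu_\sigma-\kappa\nu)E$ for some $\kappa$. Evaluating at
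$\sigma$ and using item~3 of Lemma~\ref{lem:slope}, we get $\kappa=0$. Thus
$\delta_\sigma$ divides $\gamma_\sigma\rho_\sigma$, and hence $\gamma_\sigma$. The nonzero
forms $\gamma_\sigma$ and $\delta_\sigma$ have the same degree, so they are
proportional. This contradicts $\gamma_\sigma(s_*)=0\neq\delta_\sigma(s_*)$.
\end{proof}

The last lemma shows that $\delta_\sigma$ misses no root.

\begin{Lemma}\label{lem:one}
For any two roots $\sigma$ and $\tau$ of $\Delta$, we have $\delta_\sigma(\tau)=0$.
\end{Lemma}

\begin{proof}
Suppose otherwise, so that $\omega_\sigma^\perp\omega_\tau\neq0$. This assumption is
symmetric in $\sigma$ and $\tau$.

\smallskip
\noindent\emph{Differential identities.}
We have $\delta_\sigma(\tau)\rho_\sigma(\tau)(1,\mu_\tau)^\top=\nu_\sigma\xi_\tau=0$.
So Lemma~\ref{lem:divide} applies with $\nu=\nu_\tau$. It shows that
$\partial_{\xi_\sigma}\mu_\tau=0$ and that, for some $\kappa\in\K$, the form
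$\delta_\sigma$ divides
\begin{equation}\label{eq:div}
(D\mu_\tau-\kappa\nu_\tau)E=(\gamma_\tau-\kappa\delta_\tau)\rho_\tau .
\end{equation}
The form $\gamma_\tau-\kappa\delta_\tau$ is nonzero: this is clear if $\kappa=0$, and
follows by evaluation at $s_*$ otherwise. Hence $\deg\delta_\sigma\leq\deg\delta_\tau$,
and equality holds by symmetry. If $\kappa$ were zero, then $\gamma_\tau$ would be
proportional to $\delta_\sigma$, which is excluded by their values at $s_*$. So
$\kappa\neq0$. The second entry of~\eqref{eq:div} vanishes at $\sigma$, which gives
$$
\partial_{v(\sigma)}\mu_\tau=\kappa\,\omega_\tau^\perp\omega_\sigma\neq0 .
$$
By symmetry, $\partial_{\xi_\tau}\mu_\sigma=0$ and $\partial_{v(\tau)}\mu_\sigma\neq0$.
In particular,
\begin{equation}\label{eq:commute}
\partial_{\xi_\sigma}\xi_\tau=\partial_{\xi_\tau}\xi_\sigma=0 .
\end{equation}
Also, item~1 of Lemma~\ref{lem:slope} gives
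\begin{equation}\label{eq:omega}
\partial_{\xi_i}\omega_j=-\bigl(\partial_{v(j)}\mu_i\bigr)\,\omega_i
\qquad\text{for }i,j\in\{\sigma,\tau\}.
\end{equation}

\smallskip
\noindent\emph{Integration.}
Choose $z_0\in\C^N$ at which $\mu_\sigma$ and $\mu_\tau$ are regular and at which
$\omega_\sigma^\perp\omega_\tau$, $\partial_{v(\sigma)}\mu_\tau$ and
$\partial_{v(\tau)}\mu_\sigma$ are nonzero. Let $z_0+\eta(t)$ and $z_0+\zeta(t')$ be the
local integral curves of $\xi_\sigma$ and $\xi_\tau$ through $z_0$.
By~\eqref{eq:commute}, the two flows commute, and the mixed derivative of their
composition vanishes. The composition is therefore
$$
(t,t')\longmapsto z_0+\eta(t)+\zeta(t').
$$
The map $F$ is constant along $z_0+\eta(t)$. This curve lies in the plane
$z_0+\col E(\sigma)$, on which $F$ is not constant because $\omega_\sigma(z_0)\neq0$.
Hence the Zariski closure $C$ of the nonconstant analytic germ $\eta(t)$ is an
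irreducible algebraic curve. The same holds for the closure $C'$ of $\zeta(t')$. For
$\eta\in C$ and $\zeta\in C'$, define
$$
X(\zeta):=\omega_\sigma(z_0+\zeta),\qquad Y(\eta):=\omega_\tau(z_0+\eta),\qquad
\Omega(\eta,\zeta):=\omega_\tau(z_0+\eta+\zeta).
$$
By~\eqref{eq:omega}, along $\xi_\sigma$ the direction of $\omega_\sigma$ is constant, and
$\omega_\tau$ changes only in that direction. Along $\xi_\tau$, the direction of
$\omega_\tau$ is constant. Thus
\begin{equation}\label{eq:global}
X(\zeta)^\perp\Omega(\eta,\zeta)=X(\zeta)^\perp\Omega(0,\zeta),\qquad
Y(\eta)^\perp\Omega(\eta,\zeta)=0
\end{equation}
on the product of the two germs. These identities are polynomial, so they hold on all
of $C\times C'$.

\smallskip
\noindent\emph{Contradiction.}
Remove from $C$ the points where $Y=0$, and from $C'$ the points where
$X(\zeta)^\perp\Omega(0,\zeta)=0$. The origin remains on both curves, so only finitely
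many points are removed. On what is left, the directions of $Y$ and $X$ define
morphisms to $\PP^1$. Both are nonconstant, by~\eqref{eq:omega} with $i\neq j$ and the
choice of $z_0$. Each image therefore omits only finitely many points, and the two
images meet. So there are remaining points $\eta$ and $\zeta$ at which $Y(\eta)$ and
$X(\zeta)$ are nonzero and parallel. Then~\eqref{eq:global} gives
$X(\zeta)^\perp\Omega(0,\zeta)=0$, although such $\zeta$ were removed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let $\sigma$ be a root of $\Delta$. By Lemmas~\ref{lem:mult} and~\ref{lem:one},
$\delta_\sigma$ is a scalar multiple of $\Delta$. The entries of $\nu_\sigma E$ have
degrees $k_1$ and $k_2$, are not both zero, and are divisible by a form of degree
$k_1+k_2>0$. Say that the first is nonzero; the other case is symmetric. Then $k_2=0$
and $\nu_\sigma E=\kappa\,(\Delta,0)$ for some nonzero $\kappa\in\K$.

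Let $\theta:=\nu_\sigma/\kappa$. Since $\theta E$ does not depend on $z$, (H3) shows
that $\theta$ is constant. Write $\theta=\ell\,DF$ with $\ell\in\K^{1\times2}$ nonzero.
By (H1), $\ell=\theta E_*$ is constant too. Thus $\ell F$ has the constant gradient
$\theta$.
\end{proof}

Before returning to super-linearization, we record a consequence for nilpotent
Jacobians.

\begin{corollary}\label{cor:dep}
Let $\Phi:\C^n\to\C^n$ be a polynomial map with $\Phi(0)=0$ and $D\Phi$ nilpotent. If
at most two components of $\Phi$ are nonlinear, then the components of $\Phi$ are
linearly dependent.
\end{corollary}

\begin{proof}
Write $\Phi=Ax+bp(x)$ with $p(0)=0$, where $b$ has as few columns as possible. It has
at most two. Suppose that $(A,b)$ is controllable. If $b$ has two columns, take
$F(z)=\bar\Pi z-p(\Pi z)$, $s_*=0$ and $E(s)=[\,s(I_n-sA)^{-1}b;\ I_2\,]$. Then
$$
\det(DF\,E)=\frac{\det(I_n-sD\Phi)}{\det(I_n-sA)}
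$$
does not depend on $z$, and (H3) is controllability. By
Proposition~\ref{prop:rigid}, a nontrivial combination of $p_1$ and $p_2$ is linear.
If $b$ has one column, then the characteristic polynomial of $A+b\,Dp$ determines
$Dp$, by uniqueness in single-input pole placement, so $p$ is linear. In both cases a
column of $b$ can be absorbed into $A$, contrary to minimality.

Hence $(A,b)$ is not controllable, and some nonzero row $\ell$ satisfies $\ell b=0$
and $\ell A=\lambda\ell$. Then $\ell\,D\Phi=\lambda\ell$, so $\lambda=0$ and
$\ell\Phi=0$.
\end{proof}

Two cannot be replaced by three here. The known
example~\cite[Section~7.1]{vdE} $\Phi=(\phi,\ x_3+2x_1\phi,\ -\phi^2)$, with
$\phi=x_2-x_1^2$, has a nilpotent Jacobian and independent components.

\subsection{Step 2: Factorization of the nonlinear part}

We return to $F(z)=\bar\Pi z-p(\Pi z)$.

\begin{proposition}\label{prop:factor}
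If $p$ is compatible with $M$ and $H\neq0$, then $H=a(y)h(x)$, where $a\in\R[y]^2$
has coprime entries and $h\in\R[x]$.
\end{proposition}

\begin{proof}
The columns of $e^{tM}J$, for $t\in\R$, span the smallest $M$-invariant subspace of
$\C^{n+2}$ that contains $\col J$. The $M$-invariant subspaces containing $\col J$ are
the spaces $U\times\C^2$, where $U$ is $A$-invariant and contains $\col b$. The smallest
is therefore $W:=\{z\in\C^{n+2}:y=0\}$.

We now replace $e^{tM}J$ by a rational family. Let $\mathcal G$ be the additive group
generated by the eigenvalues of $M$. It is free abelian of finite rank, so there is a
homomorphism $\chi:\mathcal G\to(n+2)\mathbb Z$ that is injective on the set of
eigenvalues. The functions $t^je^{\lambda t}$, for $j\geq0$ and $\lambda\in\mathcal G$,
are linearly independent. Hence
$$
t^je^{\lambda t}\longmapsto(s-1)^js^{\chi(\lambda)}
$$
defines a $\C$-algebra homomorphism from their span to $\C[s,s^{-1}]$. Let $E(s)$ be
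the image of $e^{tM}J$.

Evaluation at $t=0$ corresponds to evaluation at $s=1$, so $E(1)=J$. By
Lemma~\ref{lem:flow}, $\det(DF(z)E(s))$ does not depend on $z$. The entries of
$e^{tM}J$ involve only functions $t^je^{\lambda t}$ with $j<n+2$ and $\lambda$ an
eigenvalue. Their images have distinct top degrees $j+\chi(\lambda)$, and are thus
independent. So a constant row annihilates $E(s)$ if and only if it annihilates
$e^{tM}J$. In other words, the columns of $E(s)$ lie in $W$ and span it.

Fix $y\in\C^q$. We have verified (H1)--(H3), with $s_*=1$, for the map
$z\mapsto F(z+(0,y,0))$ on $W$. By Proposition~\ref{prop:rigid}, some nonzero row
$\ell$, depending on $y$, satisfies $\ell H(\cdot,y)\equiv0$.

Write $H=\sum_\kappa H_\kappa(y)w^\kappa$, where $\kappa$ runs over multi-indices. We
have shown that $H_\kappa^\perp H_{\kappa'}=0$ at every $y$, for all $\kappa$ and
$\kappa'$. Divide a nonzero $H_\kappa$ by the greatest common divisor of its entries,
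and call the result $a$. By unique factorization in $\R[y]$, every $H_{\kappa'}$ is a
polynomial multiple of $a$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. If $H=0$, then~\eqref{eq:inv}
is the equation $R=0$. If $H\neq0$, then item~2 is necessary by
Proposition~\ref{prop:factor} and Lemma~\ref{lem:match}, and sufficient by
Lemma~\ref{lem:match}. \qed

\section{Proof of Theorem~\ref{thm:bound}}

\subsection{The lower bound}

Let $(M,p)$ be a super-linearization of a polynomial field $f$, with $m\leq2$. Let
$\Lie_f$ be the Lie derivative along $f$. Differentiating
$e^{tf}x=\Pi e^{tM}\hat p(x)$ at $t=0$ gives $\Lie_f^kx=\Pi M^k\hat p(x)$ for all $k$.
The polynomials $\Lie_f^kx_i$ therefore span an $\Lie_f$-invariant space of dimension
at most $n+2$. It is spanned by $x_1,\ldots,x_n$ and two further polynomials, possibly
zero. Taking these as observables, we obtain a strong polynomial super-linearization
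with $m=2$. We apply Theorem~\ref{thm:main} to it.

If $q>0$, then $\dot y=\Lambda y$ is an affine subsystem. If $q=0$ and $H=0$, then $f$
itself is affine. In the remaining case, $e$, $L$ and $a$ are constant, and
$$
f(x)=(A+bL)x+be+\beta_0h(x),\qquad \beta_k=(A+bL)^k\beta_0 .
$$
Let $U$ be the span of the $\beta_k$. By~\eqref{eq:h}, the nonconstant polynomial $h$ is
constant along $U$, so $U\neq\R^n$. Since $U$ contains $\beta_0$ and is invariant under
$A+bL$, any full row-rank $Q$ with kernel $U$ gives an affine subsystem.

Finally, suppose that $f=Ax+bp$ with $p$ irredundant, and let $Q$ give an affine
subsystem. Then $Qbp$ is affine, so $Qb=0$. It follows that $QA=\tilde AQ$ for some
matrix $\tilde A$. Hence $QA^kb=0$ for all $k$, and $(A,b)$ is not controllable. This
proves item~1.

\subsection{Systems that attain the bound}

Fix $n\geq2$. Let $A:=-\diag(1,\ldots,n)$, $\one:=(1,\ldots,1)^\top$ and
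$(\varepsilon_0,\varepsilon_1,\varepsilon_2):=(1,-2,1)$. For $u\in\R^n$, define
$$
\psi_0:=\sum_{i=1}^{n-1}u_iu_{n-i},\qquad
\psi_1:=\sum_{i=1}^{n-1}u_{i+1}u_{n-i},\qquad
\psi_2:=\sum_{i=1}^{n-1}u_{i+1}u_{n-i+1}.
$$
Along $\dot u=Au$, we have $\dot\psi_k=-(n+k)\psi_k$. The combination
$$
\psi:=\sum_{k=0}^2\varepsilon_k\psi_k=\sum_{i=1}^{n-1}(u_{i+1}-u_i)(u_{n-i+1}-u_{n-i})
$$
is invariant under translations along $\one$. Thus $x=u+\psi(u)\one$ is a polynomial
change of coordinates, with inverse $u=x-\psi(x)\one$.

Let $f$ be the system $\dot u=Au$ written in the coordinates $x$, and let
$p(x):=(\psi_0(u),\psi_1(u),\psi_2(u))$. Then $\dot x=Ax+bp$ and $\dot p=dp$, where
$d=-\diag(n,n+1,n+2)$ and the columns of $b$ are
$$
b^{(k)}=-\varepsilon_k\bigl(A+(n+k)I_n\bigr)\one,\qquad k=0,1,2.
$$
With $c=0$, this is a strong super-linearization, and $f$ has degree at most four.

The relation $u=x-\one\sum_k\varepsilon_k\psi_k$ is linear in the lifted coordinates,
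and shows that $M$ is similar to $\diag(A,d)$. The matrix $A$ has distinct diagonal
entries and $b^{(1)}$ has no zero entry, so $(A,b)$ is controllable. The terms of lowest
degree in the entries of $p$ are the independent quadratic forms $\psi_k(x)$, so $p$ is
irredundant. By the last paragraph of the preceding subsection, $f$ has no affine
subsystem.

Suppose that $Q$ gives a proper subsystem. Then $U:=\ker Q$ is a nonzero proper
subspace that is invariant under every $Df(x)$. Since $Df(0)=A$, it contains a standard
basis vector, say the $i$th. The $i$th column of $Df(x)$ takes its values in $U$, and
hence so does its linear part
$$
\sum_{k=0}^2b^{(k)}\frac{\partial\psi_k}{\partial u_i}(x).
$$
The derivative in the $k$th term is a positive multiple of $x_{n+k-i}$ when $k=1$, when
$k=0$ and $i<n$, and when $k=2$ and $i>1$. Otherwise it is zero. These variables are
distinct, so $U$ contains at least two columns of $b$. The span of any two columns
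contains $\one$, which is a cyclic vector of $A$. Thus $U=\R^n$, a contradiction. This
proves item~2. \qed

\section{Conclusion and Outlook}

We have shown that two polynomial observables compatible with a given matrix share one
scalar nonlinearity in the controllable variables, and that this nonlinearity satisfies
a time-varying version of the one-observable conditions. As a result, the affine
subsystem present for one observable persists for two. With three observables, it can
disappear in every dimension $n\geq2$, even when the lifted matrix is stable and
diagonalizable. Two questions remain open here: whether the solutions of the coefficient
equations in Remark~\ref{rem:scope} have a finite description when $q>0$, and whether
the systems that attain the bound of three observables can be classified.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:match}}\label{app:match}

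The comparison of degrees and the induction below adapt~\cite[Lemmas~3 and~4]{YC} to
coefficients that depend on $y$. We write
$\partial_{\beta_k}\phi:=(\partial\phi/\partial w)\beta_k$.

The Lie derivative along $Ax+bp$ is $\Lie_0+h\,\partial_{\beta_0}$. Applying it to
$p=p_0+ah$, we find that~\eqref{eq:inv} is equivalent to
\begin{equation}\label{eq:expanded}
R+Sh+a\bigl(\Lie_0h+h\,\partial_{\beta_0}h\bigr)=0,
\qquad S:=\Lie_0a-(d-Lb_1)a\in\R[y]^2 .
\end{equation}
Conditions~\eqref{eq:coef} and~\eqref{eq:h} imply~\eqref{eq:expanded} by substitution.

Conversely, assume~\eqref{eq:expanded}. Then $a^\perp R+(a^\perp S)h=0$. The first
summand is affine in $w$, while every term of the second has degree at least two in
$w$. Hence $a^\perp R=a^\perp S=0$. Since the entries of $a$ are coprime, we have
$R=-ga$ and $S=-\alpha a$, where $g$ is a polynomial affine in $w$ and
$\alpha\in\R[y]$. Equation~\eqref{eq:expanded} becomes
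$$
\Lie_0h+h\,\partial_{\beta_0}h=\alpha h+g .
$$
The polynomial $\partial_{\beta_0}h$ vanishes at $w=0$. If it were nonzero, then
$h\,\partial_{\beta_0}h$ would have larger degree in $w$ than every other term. Thus
$\partial_{\beta_0}h=0$ and $\Lie_0h=\alpha h+g$.

The definition of the $\beta_k$ gives
$\partial_{\beta_k}\Lie_0-\Lie_0\partial_{\beta_k}=\partial_{\beta_{k+1}}$. If
$\partial_{\beta_k}h=0$, it follows that $\partial_{\beta_{k+1}}h=\partial_{\beta_k}g$.
The left-hand side vanishes at $w=0$, and the right-hand side does not depend on $w$,
so both are zero. By induction, $\partial_{\beta_k}h=0$ for all $k$.

It remains to show that $\alpha$ is constant. We have
$$
(d-Dp\,b)a=(d-Lb_1)a-a\,\partial_{\beta_0}h=\Lie_0a+\alpha a .
$$
Along a trajectory, $y(t)=e^{t\Lambda}y$, and $\Lie_0a$ is the time derivative of
$a(y(t))$. By~\eqref{eq:G} and uniqueness for linear differential equations,
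$$
G(t,x)\,a(y)=\exp\left(\int_0^t\alpha(e^{t'\Lambda}y)\,dt'\right)a(e^{t\Lambda}y).
$$
For fixed $t$, the matrix $G(t,x)$ is polynomial in $x$. Hence the exponential is a
rational function of $y$. Its exponent is a polynomial in $y$, and must therefore be
independent of $y$. Differentiating the exponent at $t=0$ shows that $\alpha$ is
constant. \qed

\end{document}
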